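# A Short Proof of the Blockwise p-Tampering Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahloujifar and Mahmoody [5] showed that an online attacker who controls each block of a random process $\overline X$ with probability $p$ can raise the mean of any function $f$ with values in $[-1,+1]$ by $\Omega(p\cdot \mathrm{Var}[f(\overline X)])$. For each block it controls, their attacker chooses between two honest samples using one evaluation of $f$. The attack is also *robust*: the tampering probabilities may depend on the history, provided they are at least $p$.

We give a short proof of this theorem with all of these features. We add a quadratic function of the conditional variance of $f$ to a multiple of its conditional mean, and completing one square shows that the sum cannot decrease in expectation under the attack. The argument gives bias $\frac{p}{2+2p}\cdot\mathrm{Var}[f(\overline X)]$ for every such $f$, a bound that [5] obtained only for Boolean functions.

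## 1 Introduction

Austrin, Chung, Mahmoody, Pass and Seth [1] introduced *$p$-tampering* attacks, in which each random bit used by an algorithm falls under an adversary's control with probability $p$. The adversary sees the past bits but not the future ones. Their attacks on cryptographic primitives rest on the fact that such an adversary can efficiently bias any bounded function in proportion to its variance.

**Blockwise attacks.** Mahloujifar and Mahmoody [5] extended this fact from uniform bits to arbitrary, possibly dependent, blocks. From the resulting biasing theorem [5, Theorem 4] they derived attacks on cryptographic primitives, extractors and learners. Their attack, called *one rejection sampling*, is easy to describe, but its analysis takes several pages, with three further claims deferred to the full version. Later works [4,6] obtained simpler analyses by moving to other attacks, which evaluate $f$ many times per block. Here we keep the original attack and simplify its analysis.

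### 1.1 Our Results

We give a self-contained proof of the following.

**Theorem 1 (Informal).** *Let $\overline X=(X_1,\dots,X_n)$ be a joint distribution that can be sampled block by block, and let $f$ take values in $[-1,+1]$. Suppose that, whatever the history, each block becomes tamperable with probability at least $p$. Then an attacker who evaluates $f$ once per tamperable block, and uses the result to choose between two honest samples, raises the mean of $f$ by at least $\frac{p}{2+2p}\cdot\mathrm{Var}[f(\overline X)]$.*

The formal statement is Theorem 2. It contains both parts of [5, Theorem 4], where the stated coefficient of the variance is $\frac{p}{3+4p}$ for real-valued $f$ and $\frac{p}{2+2p}$ for Boolean $f$. (The real-valued calculation in [5] ends with $\frac{p}{4+3p}$, and [4] reports that the full version corrects the coefficient to a still smaller one. Theorem 2 implies the bound as originally stated.)

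### 1.2 Ideas Behind Our Proof

Revealing one more block changes the conditional mean $\hat f$ of $f$ by some amount $g$, and its conditional variance $v$ by some amount $\delta$. For an honest block, $\mathbb E[g]=0$ and $\mathbb E[\delta]=-\mathbb E[g^2]$. As computed in [5], one rejection sampling applied with probability $r$ reweights the block by the factor $1+rg/2$, and so it raises the mean by $\frac r2\,\mathbb E[g^2]$. Thus the attacker's gain at each step is proportional to the variance that an honest step would use up. The difficulty is that the reweighting may also steer the process toward prefixes where little variance is left.

**The earlier analysis.** Following [1], the proof in [5] handles this with two separate bounds. The first uses third-moment estimates to bound the bias in terms of the second moment of $f$ under the tampered distribution. The second uses a potential function, linear in $\hat f$ and quadratic in the conditional second moment, to show that a large drop in the second moment also forces a large bias. The two bounds are then balanced. The second one needs the tampering probabilities to stay away from $1$, so the attacker is modified to waste half of its opportunities.

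**One potential suffices.** We borrow the idea of a quadratic potential from [1,5], but apply it to the conditional *variance*. The variance is zero at the end of every execution, so a potential built from $\hat f$ and $v$ compares the bias with $\mathrm{Var}[f(\overline X)]$ directly. In one step, the attacker's gain contributes a term in $g^2$, the steering contributes a cross term of order $g\delta$, and convexity in $v$ contributes a term in $\delta^2$. With suitable coefficients the three terms form a sum of squares. The first bound, the balancing, the modification of the attack and the separate Boolean case all become unnecessary.

### 1.3 Further Related Work

**Other analyses of biasing attacks.** The closest earlier simplification is due to Mahloujifar, Diochnos and Mahmoody [4]. They design attacks whose final distribution has a closed form. In our normalization, their two-sample attack has bias $\frac{p}{2+p+p\mu}\cdot\mathrm{Var}[f(\overline X)]$, where $\mu=\mathbb E[f(\overline X)]$. This coefficient equals that of Theorem 1 at $\mu=1$ and is larger otherwise. However, their attacks use an ideal oracle for $\hat f$. An efficient implementation estimates the oracle from many evaluations of $f$, and a second analysis controls the errors. Their results are stated for a fixed tampering probability.

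Mahloujifar, Mahmoody and Mohammed [6] allow the set of tamperable blocks to be drawn in advance with arbitrary correlations. Their attacker repeats rejection sampling until a sample is accepted, and is then approximated in polynomial time. Neither of these results gives the single evaluation of $f$ or the robustness asserted in [5, Theorem 4].

**Related models.** Bentov, Gabizon and Zuckerman [2] studied attackers who may resample a block once, for Boolean functions of uniform blocks. Reweighting a message according to its effect on the expected outcome, with an analysis based on conditional variances, also appears in the coin-flipping attack of Haitner and Karidi-Heller [3].

## 2 Preliminaries

We follow the notation of [5], and as there, all distributions are finite. Let $\overline X=(X_1,\dots,X_n)$ be a joint distribution. A *valid prefix* is an initial segment, possibly empty, of an element of $\mathrm{Supp}(\overline X)$. For a valid prefix $y$ of length $i-1<n$, we write $(X_i\mid y)$ for the distribution of the next block given $y$. An *online sampler* for $\overline X$ is an algorithm $S$ such that $S(y)$ is a fresh sample from $(X_i\mid y)$.

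**Conditional means and variances.** For $f\colon\mathrm{Supp}(\overline X)\to[-1,+1]$ and a valid prefix $y$, let
$$\hat f[y]=\mathbb E[f(\overline X)\mid y],\qquad v[y]=\mathrm{Var}[f(\overline X)\mid y]\in[0,1].$$
Both always refer to the untampered distribution. The *gain* of a next block $z$ is $g[y,z]=\hat f[y,z]-\hat f[y]$. For $z\leftarrow(X_i\mid y)$, the laws of total expectation and total variance say that
$$\mathbb E_z\big[g[y,z]\big]=0,\qquad \mathbb E_z\big[v[y,z]\big]-v[y]=-\mathbb E_z\big[g[y,z]^2\big].\tag{1}$$

## 3 Blockwise p-Tampering: Definitions and Main Result

The next two definitions describe the model of [5].

**Definition 1 (Tampering).** A *tampering algorithm* $\mathsf{Tam}$ for $\overline X$ is a randomized algorithm that maps each valid prefix $y$ of length less than $n$ to a block $z$ for which $(y,z)$ is valid. A *$[p,1]$-probability tree* assigns a number $\rho[y]\in[p,1]$ to each valid prefix $y$. Together they generate a distribution $\overline Y=(Y_1,\dots,Y_n)$ as follows. Given the previous blocks $y$, the block $Y_i$ is drawn from $\mathsf{Tam}(y)$ with probability $\rho[y]$, and from $(X_i\mid y)$ otherwise.

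**Definition 2 (Robust biasing).** $\mathsf{Tam}$ is a *robust $p$-tampering attack biasing $f(\overline X)$ by at least $b$* if, for every $[p,1]$-probability tree, the generated distribution satisfies $\mathbb E[f(\overline Y)]\ge\mathbb E[f(\overline X)]+b$.

**Theorem 2 (Blockwise $p$-tampering of bounded functions).** *For every joint distribution $\overline X=(X_1,\dots,X_n)$ and every $f\colon\mathrm{Supp}(\overline X)\to[-1,+1]$, there is a tampering algorithm $\mathsf{Tam}$ with the following properties.*

1. **(Bias)** *For every $p\in[0,1]$, $\mathsf{Tam}$ is a robust $p$-tampering attack biasing $f(\overline X)$ by at least $\frac{p}{2+2p}\cdot\mathrm{Var}[f(\overline X)]$.*
2. **(Efficiency)** *$\mathsf{Tam}$ is efficient given oracle access to $f$ and to an online sampler $S$. On input $y$, it draws $z_1,z_2\leftarrow S(y)$ and selects one of them by a coin whose bias depends only on $\hat f[y,z_1]$. Tossing this coin takes fewer than $n$ further calls to $S$ and one call to $f$.*

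## 4 Biasing Bounded Functions: Proving Theorem 2

The attack is that of [5, Construction 1].

**Construction 1 (One rejection sampling).** On input $y$, the algorithm $\mathsf{Tam}$ draws $z_1,z_2\leftarrow S(y)$ independently. It then uses $S$ to extend $(y,z_1)$ to a full sequence $x$. It outputs $z_1$ with probability $\frac{1+f(x)}2$, and $z_2$ otherwise.

Fix $p\in[0,1]$ and a $[p,1]$-probability tree $\rho$, and let $\overline Y$ be the distribution generated by $\mathsf{Tam}$ and $\rho$. Define the potential of a valid prefix by
$$\Phi(y)=(2+p)\,\hat f[y]+h(v[y]),\qquad\text{where}\quad h(t)=pt+\frac{p^2}{8}(1-t)^2 .$$
For $t\in[0,1]$ we have
$$0\le p-\frac{p^2}4\le h'(t)\le p.\tag{2}$$

**Claim 1.** *For every valid prefix $y$ of length $i-1<n$, generating $Y_i$ from $y$ as in Definition 1 gives $\mathbb E[\Phi(y,Y_i)]\ge\Phi(y)$.*

We derive the theorem from this claim before proving the claim itself.

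*Proof (of Theorem 2).* Given $z_1$, Construction 1 keeps it with probability $\frac{1+\hat f[y,z_1]}2$, so the efficiency part holds by construction.

Let $V=\mathrm{Var}[f(\overline X)]$. The empty prefix has $v=V$, while a full sequence has $\hat f=f$ and $v=0$. Applying Claim 1 at each of the $n$ steps therefore gives
$$(2+p)\,\mathbb E[f(\overline Y)]+h(0)\ \ge\ (2+p)\,\mathbb E[f(\overline X)]+h(V).$$
By (2), $h(V)-h(0)\ge(p-p^2/4)\,V$. Hence
$$\mathbb E[f(\overline Y)]-\mathbb E[f(\overline X)]\ \ge\ \frac{p\,(4-p)}{8+4p}\,V\ \ge\ \frac{p}{2+2p}\,V,$$
where the last step uses $(4-p)(2+2p)=8+4p+2p(1-p)$. ∎

*Proof (of Claim 1).* Let $r=\rho[y]$. For a possible next block $z$, write
$$g=g[y,z],\qquad \delta=v[y,z]-v[y],\qquad D=h(v[y,z])-h(v[y]),$$
and let $\mathbb E_z$ denote expectation over an honest block $z\leftarrow(X_i\mid y)$.

We first find the distribution of $Y_i$, as in [5]. The algorithm outputs $z$ either by drawing $z_1=z$ and keeping it, or by rejecting $z_1$ and independently drawing $z_2=z$. So it multiplies the honest probability of $z$ by
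$$\frac{1+\hat f[y,z]}2+\frac{1-\hat f[y]}2=1+\frac g2 .$$
Since it is invoked with probability $r$, the distribution of $Y_i$ is the honest one reweighted by $1+rg/2$.

Next, $h$ is quadratic, so $D=h'(v[y])\,\delta+p^2\delta^2/8$. By (2) we have $|D|\le p|\delta|$ and $h'(v[y])\le p$, and by (1) we have $\mathbb E_z[\delta]=-\mathbb E_z[g^2]$. Thus
$$\mathbb E_z[D]\ \ge\ \mathbb E_z\Big[-p\,g^2+\frac{D^2}8\Big].\tag{3}$$
Using $\mathbb E_z[g]=0$ and (3), and then completing the square, we get
$$
\begin{aligned}
\mathbb E[\Phi(y,Y_i)]-\Phi(y)
&=\mathbb E_z\Big[\Big(1+\frac{rg}2\Big)\big((2+p)\,g+D\big)\Big]\\
&\ge\mathbb E_z\Big[\Big(\frac{(2+p)\,r}2-p\Big)g^2+\frac{rgD}2+\frac{D^2}8\Big]\\
&=\mathbb E_z\Big[\frac{(r-p)(2-r)}2\,g^2+\frac{(2rg+D)^2}8\Big].
\end{aligned}
$$
This is nonnegative because $p\le r\le1$. ∎

The proof of Theorem 2 is now complete. We add two remarks.

*Remark 1 (The constant).* For $n=1$ and $\rho\equiv p$, the bias of Construction 1 is exactly $\mathbb E_z[(1+pg/2)\,g]=\frac p2 V$. So no analysis of this attack can improve the coefficient in Theorem 2 by more than a factor of $1+p$.

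*Remark 2 (Without robustness, no potential is needed).* When $\rho\equiv p$, one can bound the final distribution pointwise, in the spirit of the analysis of the different attacks in [4]. Let $\mu=\mathbb E[f(\overline X)]$, $u=\frac p2(f-\mu)$ and $s=\frac{1+f}2$. The gains along a sequence $x$ sum to $f(x)-\mu$, so
$$\frac{\Pr[\overline Y=x]}{\Pr[\overline X=x]}=\prod_{i=1}^n\Big(1+\frac p2\,g[x_1,\dots,x_i]\Big)\le e^{u(x)} .$$
Since $\max(u,0)\le s$, Taylor's theorem gives $e^u\le1+u+e^su^2/2$. Also $(1-f)\,e^s/2=(1-s)\,e^s\le1$. As $1-f\ge0$, it follows that
$$1-\mathbb E[f(\overline Y)]\ \le\ \mathbb E_{\overline X}\big[(1-f)(1+u)+u^2\big]\ =\ 1-\mu-\Big(\frac p2-\frac{p^2}4\Big)V .$$
The bias is therefore at least $\big(\frac p2-\frac{p^2}4\big)V\ge\frac p{2+2p}V$.

## 5 Open Questions

**The exact constant.** Our proof and Remark 1 place the best coefficient for one rejection sampling between $\frac{p(4-p)}{8+4p}$ and $\frac p2$. Remark 2 gives a better lower bound for constant probability trees. We do not know the exact value in either case, or whether the two values differ.

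## References

1. Austrin, P., Chung, K.-M., Mahmoody, M., Pass, R., Seth, K.: On the impossibility of cryptography with tamperable randomness. In: CRYPTO 2014. LNCS, vol. 8616, pp. 462–479. Springer (2014)
2. Bentov, I., Gabizon, A., Zuckerman, D.: Bitcoin beacon. arXiv:1605.04559 (2016)
3. Haitner, I., Karidi-Heller, Y.: A tight lower bound on adaptively secure full-information coin flip. In: FOCS 2020. arXiv:2005.01565
4. Mahloujifar, S., Diochnos, D.I., Mahmoody, M.: Learning under $p$-tampering attacks. In: ALT 2018. PMLR, vol. 83, pp. 572–596 (2018). We refer to the version arXiv:1711.03707
5. Mahloujifar, S., Mahmoody, M.: Blockwise $p$-tampering attacks on cryptographic primitives, extractors, and learners. In: TCC 2017, Part II. LNCS, vol. 10678, pp. 245–279. Springer (2017). Full version: Cryptology ePrint Archive, Report 2017/950
6. Mahloujifar, S., Mahmoody, M., Mohammed, A.: Universal multi-party poisoning attacks. In: ICML 2019. PMLR, vol. 97 (2019). arXiv:1809.03474
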